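# Tight Tradeoffs between RMRs and Strong Operations in Recoverable Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Call fetch-and-store and fetch-and-increment *strong* operations. We determine the RMR complexity of deterministic $n$-process recoverable mutual exclusion (RME) when a passage may use read, write, compare-and-swap, and at most $s$ strong operations. For objects of unbounded size and number, it is
$$\Theta\left(\frac{\log n}{\log (s+2)}+\frac{\log n}{\log\log n}\right)$$
in both the CC and the DSM model. In particular, for constant $s$ the $\Omega(\log n/\log\log n)$ lower bound of Chan and Woelfel improves to $\Omega(\log n)$, whereas conventional mutual exclusion needs only $O(1)$ RMRs with $s=1$.

The matching algorithm uses fetch-and-increment, and this is necessary. Without it, $o(\log n)$ RMRs require $\Omega(\log n/\log\log n)$ fetch-and-store operations in some passage.

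## 1 Introduction

In the recoverable mutual exclusion problem of Golab and Ramaraju [12], processes that compete for a lock may crash individually. A crash erases the local state of a process but leaves shared memory intact, and the process then runs a recovery method. Algorithms are compared by the number of remote memory references (RMRs) in a passage.

With read, write, and compare-and-swap (CAS), the RMR complexity of mutual exclusion is $\Theta(\log n)$, with or without crashes [3, 10, 12]. Fetch-and-store (FAS) and fetch-and-increment (FAI) break this barrier, and we call them *strong* operations. Without crashes, one strong operation per passage gives $O(1)$ RMRs [16]. With crashes, Golab and Hendler [11] (for the CC model) and Jayanti, Jayanti, and Joshi [14] obtain $O(\log n/\log\log n)$ RMRs. Chan and Woelfel [7] proved this optimal for the five operations, even for objects of unbounded size.

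These optimal algorithms perform a FAS on each of the $\Theta(\log n/\log\log n)$ levels of a tree. The lower bound of [7] does not say whether so many are needed. It is consistent with an optimal recoverable lock that, like a queue lock, performs only one. We show that no such lock exists.

**Theorem 1.** *Consider a deterministic deadlock-free $n$-process RME algorithm that uses read, write, CAS, FAS, and FAI. If at most $s$ RMRs of each passage are strong operations, then its RMR complexity is $\Omega(\log n/\log(s+2))$, in the CC and the DSM model.*

Since $s$ can be taken to be the RMR complexity itself, this contains the theorem of [7]. For $s=0$ it gives the worst-case form of the bound of Attiya, Hendler, and Woelfel [3]. The bound is tight throughout the range between these two.

**Theorem 2.** *For all $n$ and $s\ge 0$ there is a deterministic RME algorithm that uses read, write, CAS, and at most $s$ FAI operations per passage, and has RMR complexity $O(\log n/\log(s+2)+\log n/\log\log n)$ in the CC and the DSM model. It satisfies starvation-freedom, critical section re-entry, and wait-free exit. It uses unboundedly many objects of unbounded size.*

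Thus, in this model, sublogarithmic RMR complexity is possible exactly when $s=\omega(1)$, and the optimum is attained exactly when $s=(\log n)^{\Omega(1)}$. The two strong operations are not interchangeable here.

**Theorem 3.** *If an algorithm as in Theorem 1 does not use FAI, then its RMR complexity $T$ satisfies $T+s\log\log n=\Omega(\log n)$.*

For example, $\sqrt{\log n}$ FAI operations per passage suffice for optimal RMR complexity, while the same number of FAS operations is asymptotically no better than none.

Earlier tradeoffs concern other resources. Katzan and Morrison [15] and Chan, Giakkoupis, and Woelfel [5] relate the RMR complexity of RME to the word size. Dhoked and Mittal [8] relate it to the number of crashes. For read-write algorithms without crashes, Attiya, Hendler, and Woelfel [4] trade RMRs against fences. Chan and Woelfel [6] obtain constant *amortized* RMR complexity from FAI and CAS, but the cost of a single passage of their algorithm is unbounded.

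## 2 Preliminaries

We use the model of [7]. There are $n$ deterministic asynchronous processes with IDs $1,\dots,n$. They apply atomic operations to shared objects, called *registers*, which hold arbitrary values. Besides read and write, the operations are:

- CAS$(u,v)$, which replaces the value by $v$ if it equals $u$, and reports whether it did;
- FAS$(v)$, which stores $v$ and returns the old value;
- FAI$()$, which returns the old value and increments it if it is an integer.

A process leaves the remainder section by calling Enter(), executes the critical section (CS), and returns by completing Exit(). If it crashes in between, its local state is reset and it calls Recover(), which leads to the CS or to the remainder section. A *passage* starts with a call of Enter() or Recover(), and ends with a crash or a return to the remainder section. A *super-passage* lasts from a call of Enter() until that return.

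*Mutual exclusion* means that at most one process is in the CS at a time. Consider executions with finitely many crashes, in which all processes outside the remainder section keep taking steps. *Deadlock-freedom* requires that some pending call eventually finishes, and *starvation-freedom* that each does. *Critical section re-entry* means that a process that crashes in the CS is the next to enter it. *Wait-free exit* means that Exit() takes a bounded number of steps.

In the DSM model each register is *local* to one process and *remote* to the others, and the RMRs are the steps on remote registers. In the CC model we call all registers remote. There, every step is an RMR except a read of a register of which the process has a valid cached copy. Reads create such copies, and other operations invalidate them. The *RMR complexity* is the maximum number of RMRs in a passage. Logarithms are binary.

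## 3 The RME Lower Bound Proofs

Fix an algorithm as in Theorem 1, with RMR complexity $T\ge1$.

**Assumptions:** Without loss of generality:

- (A1) $s\le T$, and the CS contains no steps.
- (A2) Each process begins at most one super-passage and crashes at most once. (We construct no other executions.)

**Definitions:**

- The *footprint* of a process consists of its local registers and all registers it has accessed. By (A2) it contains at most $2T$ remote registers.
- A step is *quiet* if it is on a local register, is a read, or is a CAS that leaves the value unchanged.
- An *update* is a write or CAS that is not quiet. Every update is an RMR.
- A step is *blind* if it is a write, or a FAS immediately followed by a crash of its process. The outcome of a blind step does not depend on the value it overwrites.

### 3.1 Overview of the Proof

As in [2, 7], we maintain a shrinking set of processes that have not noticed one another. Those proofs lose a factor polynomial in $T$ for each RMR, and so cannot give more than $\Omega(\log n/\log T)$. We accept this loss for strong operations, which we hide with the crash argument of [7].

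Updates are handled $t\approx T/s$ at a time, at a loss of only $O(T)\cdot O(T/t)^t$. For this we adapt the encoding method of Fan and Lynch [9] and of [3]. We insert processes into an execution one by one, each invisible to its predecessors, and describe the first $t$ updates of each by short labels. There are far more insertion orders than labelings. So some labeled execution reaches a point at which many processes could be the next to finish. Each of these is invisible to the others, and they form the next set.

### 3.2 Proof Details

**Invariants:** A *family* on a set $A$ of processes consists of configurations $C_S$, for $S\subseteq A$, and pairwise disjoint sets of registers $X_p$, for $p\in A$, such that:

- (I1) Each $C_S$ is reached by an execution satisfying (A2). The processes outside $S$ are in the remainder section. Those in $S$ have called Enter(), but have neither crashed nor called Exit().
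- (I2) A process $p$ takes the same steps, with the same responses, in all these executions with $p\in S$. We call them its *history*.
- (I3) $X_p$ contains the local registers of $p$ and is contained in its footprint.
- (I4) If $R\in X_p$ for some $p\in S$, then $R$ has the same value in $C_S$ as in $C_{\{p\}}$. Every other register has the same value in $C_S$ as in $C_\emptyset$.

A family on $A$ restricts to a family on any subset of $A$. Each construction below extends the histories of the processes it keeps.

**Base Case:** Let $A$ contain all processes, and let $X_p$ be the set of local registers of $p$. Obtain $C_S$ from the initial configuration by letting the processes in $S$ call Enter().

**Iteration (Encoding Phase):** Fix a family on $A\neq\emptyset$ and an integer $1\le t\le T$. A *plan* is a sequence $p_1,\dots,p_\ell$ of distinct processes of $A$, each with $t$ *labels* from $\{0,1,2,\dots\}\cup\{\infty\}$. Its execution starts in $C_{\{p_1,\dots,p_\ell\}}$ and is defined by the following rules. Each process is *running*, *waiting*, *parked*, or *finished*. Initially all are running.

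*Running.* Consider the crash-free solo run of a running process $p$ from the current configuration.

- Suppose it reaches a point where $p$ is in the CS or its next step is not quiet. The run up to the first such point is a *complete burst*. After this burst, $p$ is waiting if it is outside the CS and its next step is an update, and parked otherwise.
- Otherwise the run is infinite. Its *incomplete burst* is the shortest prefix after which the footprint of $p$ contains all registers that the run accesses. After this burst, $p$ is still running.

Process $p$ is *enabled* unless its burst is incomplete and empty. It *acts* by performing the burst.

*Waiting.* Suppose $p$ waits to perform its $j$-th update of this execution, on register $R$, and its $j$-th label is $d$. It becomes enabled when $d$ processes with $R$ in their footprints have finished since it began to wait. It acts by performing the update. The update may also be performed as a hidden step, as described next. In either case $p$ is afterwards parked if $j=t$, and running otherwise.

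*Blocks.* Steps that are not hidden are *open*. Each open step, say on $R$, is executed within a *block*:

1. If the step is blind, all processes waiting with label $\infty$ to write $R$ do so, in order of ID.
2. The open step is performed.
3. If the value of $R$ now differs from its value before the block, all processes waiting with label $\infty$ to apply a CAS to $R$ do so, in order of ID.

The steps in items 1 and 3 are the *hidden* steps. A hidden CAS fails, since $R$ held its expected value until this block. So hidden steps affect neither the open step nor the value of $R$ after the block.

*Order.* To *settle* means to let the enabled process with the smallest ID act, until none is enabled. We first settle. Then, for $j=1,\dots,\ell$, process $p_j$ takes open steps until it finishes its super-passage, and we settle again. These steps are the *tail* of $p_j$. The order of the plan is used only to choose the next tail.

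Call a plan *proper* if its execution is finite and each process is parked when its tail begins. Let $E$ be the execution of a proper plan. In what follows, footprints of its processes are taken at the end of $E$.

Let $q\in A$ be a process outside the plan such that $X_q$ meets none of these footprints. We *insert* $q$ by appending it to the plan. Each of its labels is chosen at the moment it starts to wait, say at $R$:

- The label is $\infty$ if the update is a write and the rest of $E$ contains a blind open step on $R$, or if it is a CAS and the rest of $E$ contains a block that changes $R$.
- Otherwise the label is the number of unfinished processes of $E$ with $R$ in their footprints.

Unused labels are $\infty$. The next lemma also shows that "the rest of $E$" is well defined.

**Lemma 4.** *The new plan is proper. Deleting the steps of $q$ from its execution gives $E$, and each remaining step that is not blind finds the same value as in $E$. Moreover, $q$ performs no open update on a register in the footprint of an unfinished process of $E$.*

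*Proof.* Call the processes of $E$ *old*. We show inductively that, between blocks, the old processes have performed a prefix of $E$, and every register in the footprint of an unfinished old process has the same value as after that prefix. Initially this follows from (I4) and the choice of $q$.

The local registers of $q$ lie in no old footprint. Its other quiet steps change nothing and trigger no hidden steps. Its hidden steps affect no other process. If it performs an open update on $R$, then by the choice of the label all old processes with $R$ in their footprints have finished. In particular, none of them is waiting at $R$. So the steps of $q$ preserve the claim.

Now consider a scheduling decision of $E$. The burst of the chosen process, if it is running, depends only on registers in its footprint. For a complete burst this includes the register of a CAS at which it stops, since the process performs that CAS later. The infinite solo run of a disabled running process also stays within its footprint. Hence, unless $q$ is chosen, the same decision is made and the same action is taken as in $E$. The old tails are unchanged for the same reason. This proves the claim.

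Process $q$ performs at most $T$ updates, and after an incomplete burst it is disabled until another process takes a step. So it acts finitely often. Consider the moment at which its tail is due. It is not waiting: a label $\infty$ is used up in the block that justified it, and a finite label has run out. It is not running either, since it would then have an infinite solo run while all other processes are in the remainder section. So it is parked, and its tail is finite by deadlock-freedom. ∎

Call a plan *good* if it arises from the empty plan by insertions. Let $m=\lceil |A|/(6T)\rceil$. The footprint of a process $p$ meets $X_q$ for at most $2T$ processes $q\ne p$, and $(m-1)(2T+1)<|A|/2$. Therefore
$$\text{there are at least }(|A|/2)^m\text{ good plans of length }m.\tag{1}$$

**Lemma 5.** *The finite labels of a good plan of length $m$ sum to at most $5mT$.*

*Proof.* A finite label of an update on $R$ counts the pairs $(p,R)$ such that $R$ is in the footprint of $p$ and $p$ finishes during the wait.

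Two processes never wait at the same time for open blind updates on $R$. Otherwise, when the later of the two was inserted, the update of the earlier one lay in the rest of the execution, so the later update would have been hidden. The same holds for two open CAS updates. Indeed, by the choice of its label, an open CAS update still finds its expected value, and so changes $R$.

Each pair is thus counted at most twice. At most $2mT$ pairs have $R$ remote to $p$. Each of the at most $mT$ updates counts at most one pair with $R$ local to $p$. ∎

**Lemma 6.** *There is a family on a set $A'\subseteq A$ with*
$$|A'|\ge \frac{|A|}{33\,T\,(20T/t)^t}$$
*in which each process has performed $t$ more non-read operations on remote registers, is in the CS, or is about to apply a strong operation to a remote register.*

*Proof.* Classify the good plans of length $m$ by their set of processes and the labels of each process, ignoring the order. There are at most $(e|A|/m)^m$ sets. Replace each label $\infty$ by $0$ and each finite label $d$ by $d+1$. By Lemma 5 this gives $mt$ non-negative integers with sum at most $6mT$. So each set has at most $\binom{7mT}{mt}\le(20T/t)^{mt}$ labelings.

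By (1), some class contains at least $\kappa^m$ plans, where $\kappa=m/(2e(20T/t)^t)$. Hence some prefix of a plan in this class is continued, within the class, by at least $\kappa$ different processes. Let $A'$ be the set of these processes. It has the required size.

Let $\Pi$ be the set of processes in the prefix. All plans of the class with this prefix share the same execution $E^*$ until the first tail outside $\Pi$ begins. At the end of $E^*$ every process of $A'$ is parked, and so satisfies one of the three alternatives.

Let $p\in\Pi\cup A'$, and let $r\notin\Pi$ be any other process of the class. In one of these plans $p$ precedes $r$. So Lemma 4 and the condition for inserting $r$ give:

$(*)$ In $E^*$, the set $X_r$ is disjoint from the footprint of $p$, and $r$ performs no open update on that footprint while $p$ is unfinished.

For $B\subseteq A'$, start in $C_{\Pi\cup B}$ and perform only those steps of $E^*$ that belong to $\Pi\cup B$. We claim that, between blocks, every register in the footprint of an unfinished process of $\Pi\cup B$ has the same value as in $E^*$. This holds initially by $(*)$ and (I4). By $(*)$, an omitted open step on such a register is a read or an ineffective CAS, so its block has no hidden steps. Omitting a hidden step affects no other process. The claim follows. We thus obtain an execution with the same responses as in $E^*$, and we let $C'_B$ be its final configuration.

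Let $X'_q$ consist of $X_q$ and the registers that $q$ updates openly in $E^*$. By $(*)$ it avoids the footprints of the other processes in $A'$, so these sets are disjoint. Invariants (I1)–(I3) are now immediate.

For (I4), the final value of a register is the one left by the last retained open step that writes or changes it, or its value in $C_{\Pi\cup B}$ if there is none. A process $q\in B$ performs such steps only on $X'_q$, and its presence affects the starting values only on $X_q$. ∎

**Iteration (Contention Phase):** The next lemma is a variant of the low and high contention phases of [7].

**Lemma 7.** *Suppose that in a family on $A$ each process $p$ is about to apply a strong operation to a remote register $R_p$. Then there is a family on at least $|A|/(240T)$ of these processes in which each has applied it.*

*Proof.* Join $p$ to $q\neq p$ if $R_p\in X_q$. Each process contributes at most one edge, so the graph is 3-colorable. Choose an independent set $A_1$ of at least $|A|/6$ processes whose operations are all FAS or all FAI. Call a register *crowded* if it equals $R_p$ for more than $4T$ processes $p\in A_1$.

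Suppose at least half of $A_1$ target registers that are not crowded. Keep one process for each such register. In each $C_S$, let the processes of $S$ apply their operations, and add $R_p$ to $X_p$. This gives a family on at least $|A_1|/(8T)$ processes.

Otherwise, form $g\ge|A_1|/(20T)$ disjoint groups of $4T+1$ processes, each group with a common target. By independence, no such target lies in $X_q$ for any $q\in A_1$. Choose a process $\alpha_j$ in each group $j$. Consider the execution $G$ from $C_{\{\alpha_1,\dots,\alpha_g\}}$ in which $\alpha_1,\dots,\alpha_g$ apply their operations in order, then all crash, and then all finish their super-passages.

In $G$, the set $X_q$ is accessed for at most $2Tg$ other processes $q$. So at least $g/2$ groups contain a process $\beta_j\ne\alpha_j$ whose set is not accessed. We keep these processes, and leave their sets unchanged.

For a set $B$ of them, start in $C_{\{\alpha_1,\dots,\alpha_g\}\cup B}$ and modify $G$ as follows for each $\beta_j\in B$. A FAS of $\beta_j$ is placed immediately before that of $\alpha_j$. A FAI of $\beta_j$ replaces that of $\alpha_j$. In both cases $\beta_j$ receives the value that $\alpha_j$ receives in $G$, and the target is left with the same value as in $G$. After crashing, the processes $\alpha_j$ therefore run exactly as in $G$. The final configurations form a family on at least $g/2\ge|A|/(240T)$ processes. ∎

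**Analysis:** Let $t=\lceil T/(s+1)\rceil$ and $Q=2^{15}T^2(20(s+1))^t$. Given a family on at least $Q$ processes, an iteration first applies Lemma 6. By mutual exclusion, at most one remaining process is in the CS, and we discard it. If at least half of the others have performed $t$ more remote non-read operations, we keep those. Otherwise we apply Lemma 7 to the rest. In total, the number of processes falls by a factor of at most $Q$.

The processes we keep are still in their first passage. So there are at most $T/t\le s+1$ iterations of the first kind and at most $s$ of the second. Hence $n<Q^{2s+2}$, that is,
$$\log n<(2s+2)\bigl(15+2\log T+t\log(20(s+1))\bigr).$$
By (A1), $(s+1)t\le2T$. Also,
$$(s+1)\log T=(s+1)\log(s+1)+(s+1)\log\frac{T}{s+1}\le2T\log(s+1)+T.$$
Thus $\log n=O(T\log(s+2))$, which proves Theorem 1.

### 3.3 Algorithms without Fetch-and-Increment

For Theorem 3 we may assume $T\le\log n$. We run one encoding phase on the family of the base case, so $m=\lceil n/(6T)\rceil$. Remote FAS operations now also count as updates, and there is no limit $t$. A process is parked only when it is in the CS or has crashed. A crashed process recovers in its tail.

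Let $g=56T$. A FAS with a finite label $d$ is performed openly as before, and its process crashes immediately afterwards if and only if $d\ge g$.

A hidden FAS is labeled with a *seat* $(v,j)$. Here $v$ is a prefix of the process's ID, encoded in $\lceil\log n\rceil$ bits, and $1\le j\le g+2$. The seats are ordered by the list $W(\varepsilon)$, where $\varepsilon$ is the empty string and
$$W(v)=(v,1),\dots,(v,g),\ W(v0),\ (v,g+1),\ W(v1),\ (v,g+2).$$
The list $W(v)$ is empty if $v$ is longer than an ID. A block with a blind open step on $R$ now begins with the FAS operations of all processes that wait at $R$ with a seat, in the order of their seats. Those with $j>g$ crash immediately after their FAS.

When an inserted process $q$ starts to wait for a FAS on $R$, we look for the first blind open step on $R$ in the rest of $E$. If there is none, $q$ gets a finite label by the earlier rule. Otherwise it takes a seat in the block of that step, using the shortest prefix $v$ of its ID that has a free seat, and the smallest free $j$. Such a prefix exists, since no other process uses the full ID of $q$.

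**Lemma 8.** *Lemma 4 and inequality (1) remain true. In a good plan of length $m$, the finite labels of writes, CAS operations, and blind FAS operations sum to at most $5mT$, and at most $m/8$ processes crash.*

*Proof.* The only new case in Lemma 4 is a hidden FAS of $q$. When $q$ takes seat $(v,j)$, no seat of a proper extension of $v$ is taken, so $q$ is last in $W(v)$. If $v\ne\varepsilon$, the seat following $W(v)$ belongs to the parent of $v$, is taken, and has index greater than $g$. If $v=\varepsilon$, the next operation is a hidden write or the open step. In both cases the next operation is blind, so no old process is affected.

The proof of (1) is unchanged. The proof of Lemma 5 covers all blind updates and gives the bound on the sum. Hence at most $5mT/g$ crashes follow an open FAS. In each block, the two crashing seats of $v$ are taken only after its $g$ other seats. So at most $2mT/g$ crashes follow a hidden FAS. The total is at most $7mT/g=m/8$. ∎

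Describe a good plan by its set of processes, their labels, and the positions and identities of the processes that crash. This description determines the order. Indeed, given $p_1,\dots,p_{j-1}$, we can simulate the execution until the $j$-th tail begins. If $p_j$ is not listed as crashing, it is the unique process in the CS at that point.

There are at most $(6eT)^m$ sets, and at most $2^mn^{m/8}$ choices for the crashes. There are at most $ms$ labels of hidden or non-crashing FAS operations, and each takes $O(\log\log n)$ bits, since a seat is determined by $|v|$ and $j$. The remaining labels, written in unary, and the types of all labels take $O(mT)$ bits by Lemma 8. By (1),
$$(n/2)^m\le 2^{O(mT+ms\log\log n)}\,n^{m/8}.$$
Taking logarithms proves Theorem 3.

## 4 The RME Upper Bound Proof

Fix an integer $k$ with $2\le k\le(\log n)^{1/7}$, and let
$$h=k^2,\qquad \tau=\left\lceil\frac{\log n}{h\log k}\right\rceil,\qquad t=\tau+1,\qquad D_j=8k^{\tau(h-j)}\quad(0\le j\le h).$$
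Then $D_0\ge n$, $D_h=8$, and $ht=O(\log n/\log k)$. We construct an algorithm with $O(\log n/\log k)$ RMRs and at most $h+1$ FAI operations per passage.

### 4.1 Overview of the Algorithm

One register holds the state of the lock, including all requests discovered so far. The difficulty is to discover requests.

A request goes through up to $h$ stages. In each it marks a path of a $k$-ary tree of height $t$, so that others can find it by inspecting few roots. It then enters a filter, where it either stops or receives a name from a much smaller range for the next stage.

Marking a path costs $O(t)$ steps, but following the marks costs $O(kt)$. So a request can pay for searching only in a stage where it stops or crashes. Two FAI counters guarantee that no more requests pass a filter than crash in it. This provides enough paying requests in every stage.

A crashed request starts again in a fresh copy of the stages. Before each attempt it also climbs a $1/k$ fraction of a binary tree, so fewer than $k$ copies are needed.

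Several components are known. Tickets whose slots can be closed appear in [6], and cascades of filters in [8]. The double refresh in the binary tree is from [1, 13]. Our hand-over resembles the promotion method of [15].

### 4.2 Algorithm Details

**Shared Objects:** The current *request* of process $p$ is $q=(p,\mathit{Count}[p])$. It has a register $\mathit{Log}[q]$, and flags $\mathit{Go}[q,c]$ for $c\ge0$, which are initially false and local to $p$ in the DSM model.

The *backup tree* is a binary tree of height $H=\lceil\log n\rceil$ with a leaf for each process. Each node holds a set of requests, initially empty.

A *stage* is a pair $\sigma=(i,j)$ with $1\le i<k$ and $1\le j\le h$. Stages are ordered lexicographically. Each stage has the following objects.

- For every $e\ge0$ it has a *filter* $f=(\sigma,e)$. This consists of counters $\mathit{In}_f$ and $\mathit{Out}_f$, initially $0$, and registers $\mathit{Slot}_f[1],\mathit{Slot}_f[2],\dots$, initially $\bot$. If $j=h$, it also has registers $\mathit{Box}_f[1..8]$.
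- It has one *forest* if $j=1$, and otherwise one forest for each filter of stage $(i,j-1)$. A forest consists of $D_j/2$ complete $k$-ary trees of height $t$, so it has at least $D_{j-1}$ leaves. Each node is a register, initially $\bot$.

Finally, a register $M$ holds:

- a version number, increased by every change, and the *owner*, a request or $\bot$;
- the *known* requests in order of discovery, each with its number of turns and the status information introduced below;
- for each stage, its *sweep number* and the position of its current sweep;
- for each filter, integers $\mathit{cursor}_f$ and $\mathit{limit}_f$;
- for each forest node $v$, a value $\mathit{seen}[v]$ and a *dirty* bit.

Initially the numbers are $0$, the owner and all values $\mathit{seen}[v]$ are $\bot$, and nothing is known or dirty. Filter $(\sigma,e)$ is *live* while the sweep number of $\sigma$ is $e$ or $e+1$, and *dead* afterwards.

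**Registration:** To *refresh* a backup node, a process reads the node, then its children, and tries to CAS the union of the three sets into the node.

If $q$ is in a child, it is in the node after two refreshes. Indeed, the sets in inner nodes only grow. If both CAS operations fail, then a successful refresh during the second one read the node, and hence the children, after the first one began.

```
Register(q):
  i ← 1 + number of first-stage visits in Log[q]
  write {q} to the backup leaf of p
  refresh twice, bottom-up, each of its ancestors
      whose height lies in ((i−1)⌈H/k⌉, i⌈H/k⌉]
  if i < k: Attempt(q, i)
  mark Log[q] complete

Attempt(q, i):
  leaf ← leaf p of the forest of stage (i,1)
  for j = 1, ..., h:
    log a visit to stage (i,j) with this leaf
    write q to the leaf and its ancestors, bottom-up
    read the sweep number e of (i,j) from M; log f = ((i,j),e)
    x ← FAI(In_f) + 1                       // the ticket of q
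    if CAS(Slot_f[x], ⊥, q):
      FAI(Out_f); log "stop"; return
    log "pass"
    if j < h: leaf ← leaf x of the forest of stage (i,j+1) for f
    else: Box_f[x] ← q
```

A request visits each stage at most once. If it logs $f$, it is a *member* of $f$. Once its registration is complete, a member is a *stopper*, a *passer*, or, if it logged neither outcome, a *quitter*. A visit without the outcome "pass" is *final*. Each attempt has at most one final visit.

**Sweeps:** The following procedures modify a private copy of $M$.

To *probe* a node $v$, read it. If the value is a request, make it known. If the value differs from $\mathit{seen}[v]$, store it there and mark $v$ dirty. To *expand* an inner node, clear its dirty bit and probe its $k$ children.

Sweep $e$ of stage $(i,j)$ covers the stage's only forest if $j=1$. Otherwise it covers the forests for those filters of $(i,j-1)$ that are live when sweep $e-1$ ends (initially, if $e=0$). It first probes their at most $D_j$ roots. It then goes through their inner nodes, parents before children, and expands each node that is dirty when reached. Then it ends, and the sweep number increases.

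A *unit* of a sweep is a root probe or an expansion. Skipping a node takes no shared memory step.

**Polls:** A request is *interviewed* if its complete log has been copied into $M$. Let $a_f$ be the number of interviewed quitters of $f$. A visit of an interviewed request is *ready* if it has no filter, its filter is dead, or it has been approved in item 2 below. A known request that has not been served is *callable* if it is not interviewed, has a ready visit that is not yet processed, or has only processed visits.

A *poll* does the following on a private copy of $M$.

1. It reads the backup root and, for each live filter $f$, the register $\mathit{Slot}_f[\mathit{cursor}_f+1]$ and any boxes of $f$. All requests it finds become known.
2. For each live filter $f$, it reads $z$ from $\mathit{Out}_f$ and then $x$ from $\mathit{In}_f$. If the *test* $z+a_f\ge x$ succeeds, it sets $\mathit{limit}_f\gets x$ and approves the visits of all interviewed members of $f$.
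3. It makes the earliest known callable request the owner, if there is one.

```
Dispatch():
  repeat twice:
    read M
    if the owner is ⊥: poll, and CAS M from the value read to the result
  read M
  if the owner is a request r: Go[r, turns(r)] ← true
```

**Turns:** In a *turn*, the owner $q$ reads $M$ and becomes interviewed, if it is not yet. It then *processes* each of its ready unprocessed visits, say to stage $(i,j)$, as follows.

1. Suppose the visit has a filter $f$ and $\mathit{cursor}_f<\min\{\mathit{limit}_f,D_j\}$. Then increment $\mathit{cursor}_f$, apply CAS$(\bot,\mathit{closed})$ to $\mathit{Slot}_f[\mathit{cursor}_f]$, and read that slot. If it holds a request, make the request known.
2. Suppose the visit is final. Then *clean* its path: probe the root, and expand the inner nodes of the path from the top down. Afterwards continue the current sweep of the stage for $16t$ units, or until that sweep ends.

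The turn ends with one write to $M$, which also increments $\mathit{turns}(q)$ and sets the owner to $\bot$.

```
Enter() and Recover():
  q ← (p, Count[p])
  if Log[q] is not complete: Register(q)
  loop:
    Dispatch(); read M
    if q is served: Count[p] ← Count[p]+1; go to the remainder section
    wait until Go[q, turns(q)] is true
    read M
    if q is interviewed and all its visits are processed: go to the CS
    take a turn

Exit():
  read M; write it back with q served and owner ⊥
  Dispatch(); Count[p] ← Count[p]+1
```

### 4.3 Analysis

Below, "poll" and "turn" refer only to those whose result is stored in $M$. Because of the version numbers, they do not overlap in time. A failed poll has no effect. An interrupted turn can only close slots that its repetition would also try to close. We treat the CS, together with the write to $M$ in Exit(), as the last turn of a request.

**Lemma 9.** *The algorithm satisfies mutual exclusion, critical section re-entry, and wait-free exit. A passage performs at most $h+1$ FAI operations and incurs $O(\log n/\log k)$ RMRs.*

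*Proof.* While $q$ is the owner, only its process changes $M$. Flag $\mathit{Go}[q,c]$ is set only after $q$ has become the owner with $c$ completed turns. So a process that gets past its wait is the owner, and remains so, even across crashes, until it writes $M$. This gives the first two properties. Exit() does not wait.

A passage contains at most one attempt, and hence at most $h+1$ FAI operations. Registration takes $O(H/k+ht)$ steps. There are fewer than $k^3$ stages, so a request has $O(k^3)$ turns and Dispatch() takes $O(k^3)$ steps. Each wait costs $O(1)$ RMRs in either model. The fewer than $k$ final visits cost $O(kt)$ steps each to process, and the other visits cost $O(1)$. The total is $O(H/k+ht+k^6)=O(\log n/\log k)$. ∎

For starvation-freedom, fix an execution with finitely many crashes in which all processes outside the remainder section keep taking steps.

**Lemma 10.** *After every registration step, and after the end of every turn, some poll begins. Every callable request eventually takes a turn.*

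*Proof.* The process that installs an owner later completes a call of Dispatch(), so the owner's flag is set. Registration is wait-free. Hence every owner completes its turn.

After a turn ends, its process calls Dispatch(). So $M$ changes again, and the first change is by a poll that began after the turn. After a registration step, the process also completes a call of Dispatch(). If there is an owner at some time during this call, the previous case applies. Otherwise, either one of its two CAS operations succeeds, or the second fails because of a poll that began during the call.

A request stays callable until its next turn. Only finitely many requests precede it in the order of discovery, and each takes finitely many turns. So it is eventually chosen. ∎

When a sweep expands $v$, we *charge* the expansion to the request $\mathit{seen}[v]$. A request writes each node at most once, so values in a node never recur. Hence at most $t$ expansions per stage are charged to a request.

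Moreover, suppose $v$ is probed after $q$ has written it, and is subsequently expanded. Then $v$ can become dirty again only with a later value, so no later expansion of $v$ is charged to $q$. In particular, nothing more is charged to $q$ in a stage once it has cleaned its path there.

**Lemma 11.** *Let $q$ be a member of filter $(\sigma,e)$. When sweep $e+1$ of $\sigma$ has ended, $q$ is known, and no later expansion in $\sigma$ is charged to $q$.*

*Proof.* We use induction on $j$, where $\sigma=(i,j)$. Request $q$ wrote its whole path before the turn that ended sweep $e$ was stored. Sweep $e+1$ performs its units in later turns.

Suppose this sweep does not cover the forest of $q$. Then the filter of $q$ in stage $(i,j-1)$ is dead. So $q$ is known by induction, and no later sweep covers the forest.

Otherwise the sweep probes the root of the path after $q$ wrote it. Consider an inner node $v$ of the path that is probed after $q$ wrote it, and before the sweep reaches it. The first probe after the write makes $v$ dirty. So $v$ is expanded after that probe, at the latest when the sweep reaches it. This expansion probes the next node of the path, which $q$ wrote before $v$.

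Thus every inner node of the path is probed and then expanded, and the leaf is probed. The leaf holds $q$, unless $j=1$ and $q$ has already been served. ∎

**Lemma 12.** *Let $f$ be a filter of stage $(i,j)$.*

*(a) Each passer of $f$ has a ticket of at most $D_j$, and $f$ has no more passers than quitters.*

*(b) Suppose a poll begins after all members of $f$ have completed registration and all quitters of $f$ have been interviewed. If $f$ is live, its test succeeds.*

*(c) While $f$ is live, $\mathit{cursor}_f\ge\min\{u,D_j\}$, where $u$ is the number of members that drew a ticket and whose visit is processed.*

*Proof.* At a given time, let $z,x,a$ be the values used in the last successful test of $f$, or zeros if there is none.

(a) The slot of a passer is closed, and only slots up to $\min\{x,D_j\}$ are closed. At least $z$ of the first $x$ slots hold requests. So at most $x-z\le a$ slots are closed.

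(b) Take $z,x,a$ just before the poll. Each ticket greater than $x$ was drawn after the last successful test, and its holder is not a passer. If the holder is a stopper, it has since incremented $\mathit{Out}_f$. If it is a quitter, it has since been interviewed. Hence $\mathit{Out}_f+a_f\ge z+a+(\mathit{In}_f-x)\ge\mathit{In}_f$.

(c) The $u$ visits were approved after their tickets were drawn, so $u\le\mathit{limit}_f$. Whenever $u$ increases, the cursor advances, unless it has already reached $\min\{\mathit{limit}_f,D_j\}$. ∎

Part (a) does not use the assumptions on the execution. It also shows that the leaves and boxes used in Attempt() exist.

**Lemma 13.** *Every visit is eventually processed.*

*Proof.* Suppose not. Let $\sigma=(i,j)$ be the highest stage with a visit that is never processed, and let $D=D_j$.

*Every visitor of $\sigma$ that is not a stopper there becomes known.* When it completes registration, such a request has visited a higher stage, reached the backup root, or written a box. In the first case its higher visit is eventually processed, so it becomes known. In the other cases a later poll finds it, unless the box belongs to a dead filter, and then Lemma 11 applies.

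By Lemmas 10 and 11, a visit to $\sigma$ is therefore processed if it has no filter or if its filter dies. So the unprocessed visit has a filter $f=(\sigma,e)$ that never dies. That is, sweep $e+1$ never ends.

*Stage $\sigma$ has finitely many visits.* Each processed final visit advances or ends a sweep, so there are finitely many of these. By Lemma 12(a) there are finitely many passers. Each process has at most one visit to $\sigma$ that is never processed.

By Lemma 10, some poll $\pi$ begins after the last registration step and the last turn of all visitors of $\sigma$. By Lemma 12(b), its tests succeed for the live filters of $\sigma$. Consequently,

$(**)$ every visitor of $\sigma$ that ever becomes known has its visit to $\sigma$ processed.

*Few members of $f$ are processed.* Let $P$ be the number of final visits to $\sigma$ that are processed after the turn that ended sweep $e-1$ (all processed final visits, if $e=0$). At most one of them ends a sweep. So sweeps $e$ and $e+1$ together perform at least $16t(P-1)$ units.

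At most $2D$ of these units are root probes. The others are expansions, each charged to a known request, whose visit is processed by $(**)$. If that visit is final, it is among the $P$ visits, since the earlier ones have cleaned their paths. Otherwise, by Lemma 11, the request is a passer of $(\sigma,e-1)$, $(\sigma,e)$, or $(\sigma,e+1)$, and there are at most $3D$ of those. Hence
$$16t(P-1)\le2D+t(P+3D).$$
Since $D\ge8$, this gives $P\le(5D+16)/15<D/2$.

The processed stoppers of $f$, and all its quitters, are counted in $P$. By Lemma 12(a), $f$ has at most $P$ passers. So the final value of $u$ in Lemma 12(c) is at most $2P<D$. The final value $c$ of $\mathit{cursor}_f$ therefore satisfies $c\ge u$.

*The next ticket is discovered.* Each of the first $c$ slots is either closed, so that its ticket holder is not a stopper, or holds a request that has become known. By $(**)$, the visits of these $c$ ticket holders are processed. Since $c\ge u$, no other ticket holder's visit is.

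The unprocessed visit belongs to a stopper, which has a ticket. So ticket $c+1$ was drawn. Its holder's visit is never processed, so the holder is a stopper as well, and its request is in $\mathit{Slot}_f[c+1]$. Poll $\pi$ reads this slot and makes the request known, contradicting $(**)$. ∎

Every request logs at least one visit. By Lemmas 10 and 13, it is eventually interviewed, has all its visits processed, and enters the CS. So the algorithm is starvation-free.

For $s\ge5$ and large $n$, take $k=\min\{\lfloor\sqrt{s-1}\rfloor,\lfloor(\log n)^{1/7}\rfloor\}$. In the remaining cases, omit the stages and let Register() climb the whole backup tree, which takes $O(\log n)$ RMRs and no FAI. This proves Theorem 2.

## 5 Conclusion

For read, write, CAS, FAS, and FAI on unbounded objects, we determined the RMR complexity of deterministic RME for every bound on the number of strong operations per passage. A constant number gives no asymptotic advantage over reads and writes. Beyond that, the benefit of FAI grows gradually, while FAS gives none until a passage may use it $\Omega(\log n/\log\log n)$ times.

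The lower bounds hold for every word size, but the algorithm relies on large registers and unbounded memory. It remains open whether the same tradeoff can be achieved with $O(\log n)$-bit words and bounded space.
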